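# The Constrained Rounding Algorithm for Fair Allocation under Linear Welfare Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ indivisible items to $n$ agents with additive utilities when the outcome has to meet a welfare target. The Constrained Round Robin algorithm meets the target, but its general guarantee of necessary envy-freeness up to one item requires a target that excludes no balanced allocation. We give a fairness guarantee for every linear target, including utilitarian-maximality, rank-maximality and utilitarian thresholds. It holds with utilities of mixed signs and with capacities on agents and items. If some allocation meets the target and is necessarily envy-free up to $k$ items, our algorithm meets the target and is necessarily envy-free up to $k+O(\sqrt n\log m)$ items. It runs in expected polynomial time, and a deterministic version has error $O(n\log m)$. Unless P = NP, a logarithmic error is unavoidable for every fixed $n\ge 8$. For every sufficiently large fixed $n$, it remains unavoidable even if the algorithm may lower a utilitarian threshold by a factor of $n^{1/5}$.

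## 1 Introduction

A designer who assigns papers to reviewers usually wants high *welfare* as well as *fairness*. Either goal alone is often easy to reach. Welfare can be maximized by a flow computation, and letting agents pick single-copy goods in turns gives *envy-freeness up to one item (EF1)*. The difficulty lies in reaching both.

Aziz et al. (2019) proposed to treat welfare as a constraint. Their *Constrained Round Robin* algorithm, W-CRR, lets agents pick in turns and forbids any pick that would put a target W out of reach. It always meets an attainable target. If every balanced allocation meets W and all utilities have one sign, it reduces to round robin. With single copies it is then *necessarily EF1 (NEF1)*, meaning EF1 for all utilities that agree with the agents' rankings. They suggest that a designer who finds the outcome too unfair should lower W.

This leaves two issues open. (1) For a target that does exclude balanced allocations, there is no general bound on the envy. (2) Nothing quantifies how much fairness is gained by lowering the target. We therefore ask: *how close can an efficient algorithm come to the fairest allocation that meets a target, and does lowering the target help?*

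**Our Contribution.** We measure unfairness by the *necessary envy* $\nu(p)$, the least $k$ for which the allocation $p$ is necessarily envy-free up to $k$ items. Let $\nu^*$ be its minimum over the feasible allocations that meet the target. W-CRR can have necessary envy $m/3$ when $\nu^*=0$.

We present the *Constrained Rounding* algorithm. It meets any attainable linear target exactly and has necessary envy at most $\nu^*+O(\sqrt n\log m)$, or $\nu^*+O(n\log m)$ in its deterministic version (Theorem 2). It works in the full model of Aziz et al. (2019), and it covers both targets for which they show that W-CRR runs in polynomial time.

We also show that the dependence on $m$ is optimal and that it survives a large sacrifice of welfare. Fix a sufficiently large $n$, and suppose that an allocation with no necessary envy and utilitarian welfare at least $\theta$ exists. It is NP-hard to find one with necessary envy $o(\log m)$ and welfare at least $\theta/n^{1/5}$ (Theorem 1). The best additive error is thus $\Theta(\log m)$ for every requirement between $\theta/n^{1/5}$ and $\theta$. If the target is utilitarian-maximality and is not lowered, eight agents suffice for the lower bound (Proposition 2).

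## 2 Related Work

Aziz et al. (2019) showed that it is NP-complete to decide whether three agents have an EF1 allocation that is utilitarian-maximal, and likewise for rank-maximality. Aziz et al. (2023) added strong NP-hardness for variable $n$ and pseudo-polynomial algorithms for fixed $n$ in the utilitarian case. Bu and Tao (2026) study related decision problems.

Barman et al. (2019) and Bu et al. (2025) studied the approximation of welfare within the EF1 allocations. For fixed $n$, the latter prove hardness within a factor of order $\sqrt n$, and show that it disappears when EF1 is relaxed by a factor $1-\varepsilon$. Our lower bound concerns necessary envy and withstands a relaxation by logarithmically many items. Bu et al. also give a greedy round robin that obtains a $1/n$ fraction of the maximum welfare for single-copy goods. Its picking sequence is recursively balanced, so its outcome is NEF1. Hence the factor $n^{1/5}$ in Theorem 1 cannot be raised to $n$.

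Aziz et al. (2015) related necessary envy-freeness to stochastic dominance, and NEF1 is now often called SD-EF1. Payan and Zick (2022) observed that round robin can violate EF1 when items have several copies.

Our rounding follows the block method for the discrepancy of $n$ permutations of $m$ elements. Bohus (1990) obtained the bound $O(n\log m)$, and Spencer, Srinivasan and Tetali (2001) obtained $O(\sqrt n\log m)$. We additionally have to preserve the target and the capacities on both sides. Bansal and Nagarajan (2016) study discrepancy rounding with side constraints, and Manurangsi and Suksompong (2022) apply discrepancy to fair division among groups. Newman, Neiman and Nikolov (2012) constructed three permutations of logarithmic discrepancy. That result limits rounding, whereas Theorem 1 applies to all polynomial-time algorithms, including those that give up most of the welfare.

## 3 Setting

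### Agents and Utilities

There is a set $N$ of $n$ agents and a set $O$ of $m\ge2$ items. Agent $i$ has an additive utility function $u_i$ with rational values of any sign. Ties are allowed. An allocation $p$ gives each agent a set $p(i)\subseteq O$. We write $p_i(A)=|p(i)\cap A|$.

Integer lower and upper capacities bound the number of items of each agent and the number of agents who receive each item. An allocation is *feasible* if it respects them. An instance is *plain* if utilities are positive, every item is allocated exactly once, and agents have no capacities.

### Fairness

A utility function is *consistent* with $u_i$ if it induces the same weak order on the items and gives each item the same sign. An allocation is *necessarily envy-free up to $k$ items (NEF$k$)* if, for all $i,j$, we can delete at most $k$ items in total from $p(i)$ and $p(j)$ so that $i$ does not envy $j$ under any function consistent with $u_i$. Requiring this only for $u_i$ gives *EF$k$*.

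The *upper sets* of $i$ are the sets $\{o:u_i(o)\ge t\}$ with $t>0$. Her *lower sets* are the sets $\{o:u_i(o)\le t\}$ with $t<0$. Both families contain the empty set. The *necessary envy* of $p$ is
$$\nu(p)=\max\ \big(p_j(P)-p_i(P)\big)+\big(p_i(P')-p_j(P')\big),\tag{1}$$
where the maximum is over agents $i,j$, upper sets $P$ of $i$ and lower sets $P'$ of $i$. The next lemma is a version of the usual stochastic dominance characterization.

**Lemma 1.** *An allocation $p$ is NEF$k$ if and only if $\nu(p)\le k$.*

*Proof.* The functions consistent with $u_i$ are the positive combinations of the functions $\mathbf 1_P$ and $-\mathbf 1_{P'}$. So $i$ has no envy towards $j$ under any of them exactly when neither bracket in (1) is ever positive.

Let $g$ and $h$ be the maxima of the two brackets for the pair $i,j$. We must delete at least $g$ positive items from $p(j)$ and at least $h$ negative items from $p(i)$. Deleting the $g$ items of $p(j)$ that $i$ likes most and the $h$ items of $p(i)$ that she likes least is enough. ∎

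### Welfare

A *linear target* W is a requirement $\sum_i\sum_{o\in p(i)}\lambda_{io}\ge\theta$ with rational coefficients. Taking $\lambda_{io}=u_i(o)$ gives a *utilitarian threshold*, and the largest attainable $\theta$ gives *utilitarian-maximality (UM)*.

*Rank-maximality (RM)* asks for as many first choices as possible, then as many second choices, and so on. It is the linear target with the largest attainable $\theta$ for $\lambda_{io}=(nm+1)^{m-r}$, where $o$ lies in the $r$-th indifference class of $i$. For both UM and RM, $\theta$ can be found by a flow computation.

We assume throughout that some feasible allocation meets the target.

## 4 Trading Welfare for Fairness

We first examine what an algorithm can hope to guarantee. W-CRR may use up its welfare slack early and have none left when fairness requires it.

**Example 1.** There are two agents and three groups $A,B,C$ of $2t$ single-copy items each. The target is utilitarian welfare at least $42t$.

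| Utility per item | $A$ | $B$ | $C$ |
|---|---|---|---|
| Agent 1 | 9 | 8 | 6 |
| Agent 2 | 4 | 6 | 5 |

Giving $A$ and half of $B$ to agent 1, and the rest to agent 2, yields welfare $42t$ and $\nu=0$. Under W-CRR, agent 1 picks all of $A$ while agent 2 picks all of $B$. These picks are permitted because $(A\cup C,B)$ has welfare $42t$. The target then forces all of $C$ to agent 1, so $\nu=2t=m/3$.

Our reductions start from satisfiability of a formula $\varphi$ in which each clause has at most three distinct literals and each variable occurs at most three times. This problem is NP-complete (Tovey 1984). After removing pure literals, we may assume that every variable occurs with both signs.

The first reduction explains why we use necessary envy as the benchmark. With the reported utilities alone, no comparable guarantee is possible.

**Proposition 1.** *Let $\varepsilon>0$, and let $n$ be part of the input. It is NP-hard to distinguish instances with an allocation that is UM and EF1 from instances in which no UM allocation is EF$k$ for any $k\le m^{1-\varepsilon}$.*

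*Proof.* The agents are the literals, the clauses and a judge. Fix an integer $L$. A clause has *demand* $L$, and a literal with $d\le2$ occurrences has demand $dL$. We create the following single-copy items, with all unspecified utilities zero:

- for each occurrence, $L$ items worth 1 to its literal and to its clause;
- for each variable, a prize worth $2L$ to its two literals;
- for each literal or clause, as many items as its demand, worth 1 to it and 2 to the judge.

In a UM allocation, every literal and clause values the judge's bundle at exactly its demand.

Given a satisfying assignment, give the prizes to the true literals. Give the items of true occurrences to their clauses and those of false occurrences to their literals. This allocation is UM, and the only envy is towards a bundle consisting of one prize.

If $\varphi$ is unsatisfiable, every UM allocation leaves some clause none of whose literals holds a prize. This clause and its literals together fall at least $L$ short of their demands. One of them is at least $L/4$ short, so the allocation is not EF$k$ for $k<L/4$. Since $m=O(|\varphi|L)$, a polynomially large $L$ gives $L/4>m^{1-\varepsilon}$. ∎

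For necessary envy, Section 5 achieves a logarithmic error. The following theorem shows that this error cannot be avoided, even at a much lower level of welfare.

**Theorem 1.** *For every sufficiently large fixed $n$ there is $c_n>0$ such that, given a plain instance with $n$ agents and an attainable utilitarian threshold $\theta$, it is NP-hard to distinguish the following cases:*

*(i) some allocation with welfare at least $\theta$ has $\nu=0$;*

*(ii) every allocation with welfare at least $\theta/n^{1/5}$ has $\nu>c_n\log m$.*

The proof has two parts. First, certain agents, called *players*, each have a *credit* of $w=\Theta(\log m)$ items. All players can keep their credits if $\varphi$ is satisfiable. Otherwise at most one can keep a substantial part. Second, a credit allows a player to fall $w$ items behind her teammates without envying them. We arrange that the loss of this freedom destroys most of the welfare.

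### Credits and Tests

A *test* of player $i$ is a pair $(U,V)$ of item sets. She *passes with error $\delta$* if $p_i(U)\le p_i(V)+\delta$ for each of her tests.

**Lemma 2.** *Given $\varphi$, an integer $w\ge2$ and a fixed set of at least two players, we can construct a set of* core *items in time polynomial in $|\varphi|$ and $2^w$. It contains disjoint credits $Z_i$ of size $w$. Each player has tests $(U_t,V_t)$ and sets $Q_t$ of core items for $t=1,\dots,\tau$. Each test has type 1 or 2, and the following hold.*

*(a) The sets $Q_1\subseteq\dots\subseteq Q_\tau$ contain no credit items. We have $V_t\subseteq Q_t$, $U_t\cap Q_t=\emptyset$ and $|U_t|=w$. Within each type, the sets $P_t=(Q_t\cup U_t)\setminus V_t$ form an increasing chain.*

*(b) If $\varphi$ is satisfiable, there are disjoint bundles with $Z_i\subseteq p(i)\subseteq Z_i\cup Q_\tau$ with which all players pass with error 0.*

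*(c) Let $\delta\ge 0$. If two players with disjoint bundles pass with error $\delta$, and each holds more than $4\delta$ items of her own credit, then $\varphi$ is satisfiable.*

*Proof.* Call a list of sets *consecutive* if the sets containing any given element are adjacent in it.

Let $E$ be the set of literal occurrences in $\varphi$. Let $\mathcal F_0$ list the clauses, viewed as subsets of $E$. Let $\mathcal F_1$ list, variable by variable, the pairs formed by a positive and a negative occurrence of that variable. A variable has at most two such pairs, so both lists are consecutive. Both cover $E$. The formula is satisfiable exactly when $\mathcal F_0$ and $\mathcal F_1$ have disjoint hitting sets. Indeed, the true and the false occurrences of a satisfying assignment are such sets. Conversely, such a hitting set of $\mathcal F_0$ contains no contradictory pair.

We also use the non-two-colorable hypergraph of Pálvölgyi (2010). A *node* is a binary string with fewer than $w$ zeros and fewer than $w$ ones. There are fewer than $4^w$ nodes. For $b\in\{0,1\}$, a *$b$-leaf* is obtained by appending $b$ to a node that contains $w-1$ symbols $b$. Its set consists of the $w$ nodes $v$ for which $vb$ is a prefix of the leaf. Let $\mathcal A_b$ list these sets in the lexicographic order of the leaves. This list is consecutive and covers all nodes.

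The lists $\mathcal A_0$ and $\mathcal A_1$ have no disjoint hitting sets. To see this, let $H_0,H_1$ be disjoint. Start from the empty string, and at each node $v$ append a symbol $b$ with $v\notin H_b$. For some $b$, this ends in a $b$-leaf whose set misses $H_b$.

*Construction.* In every pair of players, assign side 0 to one and side 1 to the other. For every pair $\{i,j\}$ and every $e\in E$, create a copy of the nodes, called a *tree*, and two *blocks* $X_{ije}$ and $X_{jie}$ of $w$ items each. The core consists of the trees, blocks and credits.

We list the tests of player $i$ for one opponent $j$ after another. If $i$ has side $b$ against $j$, go through the sets $F$ of $\mathcal F_b$ in order and do the following.

1. For each $e\in F$ not yet seen for this opponent, append the type 1 tests $(X_{ije},A)$. Here $A$ runs through $\mathcal A_b$ in the tree of $\{i,j\}$ and $e$.
2. Append the type 2 test $\big(Z_i,\bigcup_{e\in F}X_{ije}\big)$.

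Repeat final tests so that all players have the same number $\tau$ of tests. Let $Q_t$ consist of the tree items in $V_1\cup\dots\cup V_t$ and of those blocks $X_{ije}$ whose type 1 tests all precede $t$.

*Part (a).* Only the chain property needs an argument. Let $t<t'$ have the same type. Suppose that an item of $Q_t\setminus V_t$ occurs in some set $V$ of this type. By the definition of $Q_t$, it first does so before $t$. Consecutiveness then excludes it from $V_{t'}$. Hence $Q_t\setminus V_t\subseteq P_{t'}$. Moreover, either $U_t=U_{t'}$, or the type is 1 and $U_t$ is a block contained in $Q_{t'}\setminus V_{t'}$.

*Part (b).* Every player takes her credit. In each pair, the tree of $e$ goes to the player on side 0 if $e$ is true, and to the player on side 1 otherwise. Its recipient also takes her own block for $e$. In a type 1 test, the player holds both sets entirely or holds nothing of either. In a type 2 test, she holds at least one of the blocks.

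*Part (c).* Let the players be $i$ and $j$. Put $E_i=\{e:p_i(X_{ije})>\delta\}$, and define $E_j$ likewise. Since $|F|\le3$, the type 2 tests show that $E_i$ and $E_j$ hit the lists $\mathcal F_b$ of their respective sides. If $e\in E_i$, the type 1 tests show that $p(i)$ hits her list $\mathcal A_b$ in the tree of $e$. The same holds for $j$. Thus $E_i\cap E_j=\emptyset$, and $\varphi$ is satisfiable. ∎

### From Credits to Welfare

*Proof of Theorem 1.* Let $s$ be the largest integer with $4s\cdot12^s\le n$. Put $R=2^s$ and $w=\max\{2,\lceil\log_2|\varphi|\rceil\}$.

**Agents.** A *line* is a vector $\ell\in\{1,\dots,6\}^s$. There is a player $(a,\ell)$ for each line $\ell$ and each *stage* $a=0,\dots,s-1$. Her *team* consists of the six players of stage $a$ whose lines agree with $\ell$ outside coordinate $a+1$. Each player has $R$ *watchers* of type 1 and $R$ of type 2. Each line has $R$ *sinks*. These are fewer than $4s\cdot 12^s$ agents, and the remaining agents are *spare*.

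**Core and fillers.** Apply Lemma 2 to the players, and let $M$ be twice the number of core items. For every player and every $t\le\tau$, create a batch of $(2R+1)M$ *fillers*. Add her first $t$ batches to both $Q_t$ and $P_t$. Let $G$ be the total number of core items and fillers. Let $\Gamma$ be the set of all these items except the credits.

**Main items.** Put $B=2^swG$ and $B_a=B/2^a$. Create $B_a$ *main items* for each player of stage $a$, and $B_s$ for each sink. We call that agent their *owner*, whoever receives them.

We define a set $Y_i$ of main items for each player $i=(a,\ell)$ by induction on $a$, maintaining the following property.

> (∗) $Y_i$ consists of exactly $B_a$ items of each of $(6^{a+1}-1)/5$ owners, one of whom is $i$. All these owners are players of stage at most $a$ whose lines agree with $\ell$ in coordinates $a+1,\dots,s$.

At stage 0, $Y_i$ is the set of items that $i$ owns. Given the sets of stage $a$, split each $Y_i$ into $S_i$ and $T_i$, each containing half of every owner's items. Put
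$$D_i=T_i\cup\bigcup_{j\text{ in the team of }i}S_j .$$
Teammates differ in coordinate $a+1$, so by (∗) their sets $Y_j$ have no common owner. Hence $D_i\setminus S_i$ has exactly $B_{a+1}$ items of each of its owners. If $a+1<s$, let $Y_{(a+1,\ell)}$ consist of $D_i\setminus S_i$ and the items owned by $(a+1,\ell)$. This preserves (∗).

Cut each $S_i$ into $B_a/(2w)$ *slices*, each containing $w$ items of every owner in $Y_i$. Each team lists its slices in passes: the first slices of its six members, then their second slices, and so on.

Finally, if $m_0$ items have been created so far, add padding items until $m=nm_0$.

**Utilities.** We give each agent a chain of sets that ends with $O$. Its earlier members are as follows.

- Player $i$ has $Q_1,\dots,Q_\tau$. Next she has $\Gamma\cup Z_i\cup\Pi$ for each union $\Pi$ of an initial part of her team's list of slices, including the empty part. Last she has $\Gamma\cup Z_i\cup D_i$.
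- A watcher has the sets $P_t$ of her player for the tests of her own type.
- A sink of line $\ell$ has one set. It consists of her own main items and $D_i\setminus S_i$, where $i=(s-1,\ell)$.
- A spare agent has none.

An agent's utility for an item is the number of sets in her chain that contain it, which is at most $m$. A player $i$ of stage 0 has an additional utility of $m^2$ for every item in $\Gamma\cup Z_i\cup D_i$. The nonempty upper sets of each agent are then exactly the sets of her chain.

Put $\theta=m^2\,6^sB$. This threshold is met whenever the players of stage 0 receive their own main items. For fixed $n$ the construction takes polynomial time, and $\log m=O(w)$.

**If $\varphi$ is satisfiable.** Allocate core items as in Lemma 2(b), and give all main items to their owners. From the $t$-th batch of player $i$, give $M$ fillers to each of her watchers. Give $i$ as many as are needed for $p_i(Q_t)=Mt$. One spare agent takes the remaining core items and fillers. Each remaining filler corresponds to a core item held by a player, so this agent takes at most $M$ items. Use the padding to make all bundles equally large.

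The welfare is at least $\theta$. We check that no agent holds fewer items of one of her upper sets than somebody else does.

Consider the sets $Q_t$ and $P_t$ of player $i$. Each of her watchers holds $Mt$ items of either set. Player $i$ holds $Mt$ items of $Q_t$. She holds at most $Mt$ items of $P_t$, because she passes with error 0. Everyone else holds at most $M$.

Every player holds $M\tau$ items of $\Gamma$, and nobody holds more. If $\Pi$ ends in pass $t$, then $i$ holds at least $w+(t-1)w=tw$ items of $Z_i\cup\Pi$, and nobody else holds more than $tw$. In $D_i$, a player $i$ of stage $a$ holds $B_a$ items, and nobody holds more. A sink holds $B_s$ items of her set, and again nobody holds more. Thus $\nu=0$.

**If $\varphi$ is unsatisfiable.** Put $k=w/R$, and let $p$ be any allocation with $\nu(p)\le k$.

Consider test $t$ of player $i$. Among her $R$ watchers of that type, some watcher $h$ holds at most $w/R=k$ items of $U_t$. Since $P_t$ is an upper set of $h$ and $Q_t$ is an upper set of $i$,
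$$p_i(P_t)\le p_h(P_t)+k\le p_h(Q_t)+2k\le p_i(Q_t)+3k .$$
So every player passes with error $3k$. By Lemma 2(c), we have $p_i(Z_i)\le12k$ for all players, with at most one exception.

Let $i,j$ belong to a team of stage $a$ that does not contain the exception. For every $\Pi$ as above, the upper set $\Gamma\cup Z_i\cup\Pi$ gives
$$p_j(\Gamma\cup\Pi)\le p_i(\Gamma\cup\Pi)+13k .$$
The same holds with $i$ and $j$ exchanged. Their holdings in a single slice therefore differ by at most $26k$. Summing over the slices of $S_i$ gives
$$p_i(S_i)\le p_j(S_i)+13B/R.\tag{2}$$

Put $\beta=6^sB/R=3^sB$, and let $d_a$ be the sum of $p_i(D_i)$ over the players of stage $a$. Average (2) over the six members $j$ of the team, and then sum over $i$. The sets $S_i$ of a team are disjoint subsets of each $D_j$. Hence the teams without the exception contribute at most $d_a/6+13\beta$ to $\sum_i p_i(S_i)$. By (∗), a team with the exception contributes at most
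$$6\cdot(2\cdot6^a)\cdot B_{a+1}=2\cdot3^{a+1}B\le2\beta .$$
Consequently,
$$\sum_{i\text{ of stage }a}p_i(D_i\setminus S_i)\ \ge\ \tfrac56\,d_a-15\beta.\tag{3}$$

Now let $i=(a,\ell)$ and $j=(a+1,\ell)$. The upper set $\Gamma\cup Z_j\cup D_j$ of $j$ contains $D_i\setminus S_i$. As $G+k\le wG=B/R$, we obtain
$$p_j(D_j)\ge p_i(D_i\setminus S_i)-B/R .$$
For $a=s-1$, the same lower bound holds for the number of main items held by each sink of line $\ell$. Let $d_s$ be the total number of main items held by sinks, divided by $R$. With (3), we get
$$d_{a+1}\ge\tfrac56\,d_a-16\beta\qquad(0\le a<s).$$
Equivalently, $d_a+96\beta\le\frac65(d_{a+1}+96\beta)$. There are at most $3\cdot6^sB$ main items, so $d_s\le3\beta$. Therefore
$$d_0+96\beta\le99\,(6/5)^s\beta=99\,(3/5)^s\,6^sB .$$
The welfare of $p$ is at most $m^2(d_0+G+1)\le 99\,(3/5)^s\,\theta$.

We have $(5/3)^5>12$ and $n<4(s+1)12^{s+1}$. Thus $99(3/5)^s<n^{-1/5}$ for all sufficiently large $n$. Finally, $k=w/R\ge c_n\log m$ for a suitable $c_n>0$. ∎

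The number of agents in this proof is large, and we have not optimized it. When the target cannot be lowered, few agents are needed.

**Proposition 2.** *For every fixed $n\ge8$ there is $c>0$ such that, for plain instances with target UM, it is NP-hard to distinguish $\nu^*=0$ from $\nu^*>c\log m$.*

*Proof.* Apply Lemma 2 to two players, with $w$ and $M$ as above. For each player, add batches of fillers to $Q_t$ and $P_t$ as before, now choosing their sizes so that $|Q_t|=2Mt$. Let $\Gamma$ contain all non-credit items so far, together with $M$ or $M+1$ extra items that make $|\Gamma|$ even. Each player values the items of her own credit at 3 and those of $\Gamma$ at 2.

Each player has three chains: the sets $Q_t$, and the sets $P_t$ of either type. Each of these six chains gets one watcher. We enlarge its set of index $t$ by the first $Mt$ items of a list private to that watcher. Her utilities on the largest set lie strictly between 1 and 2, and make the enlarged sets her upper sets. Add padding as before. All remaining utilities, including those of any further agents, are $1/2$.

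An allocation is UM exactly when each credit goes to its player, $\Gamma$ goes to the two players, and private items go to their watchers.

Let $p$ be UM with $\nu(p)\le k$. Consider test $t$ of player $i$, and let $j$ be the other player. The watchers force $p_i(P_t)\le Mt+k$ and $p_j(Q_t)\le Mt+k$. The latter gives $p_i(Q_t)\ge Mt-k$. So both players pass with error $2k$. If $k<w/8$, Lemma 2(c) shows that $\varphi$ is satisfiable.

Conversely, start from the bundles constructed for Lemma 2(b), and give every unused block $X_{ije}$ to $j$. Then $j$ holds this block exactly when she holds its tree, and she holds nothing of $Z_i$. Hence both players satisfy the inequalities of all tests of $i$ with error 0. Split the fillers so that both hold $Mt$ items of every $Q_t$. Both then hold at most $Mt$ items of $P_t$. Use the extra items to split $\Gamma$ equally, give private items to their watchers, and equalize the bundle sizes with padding. The result is UM and has $\nu=0$. ∎

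## 5 The Constrained Rounding Algorithm

Example 1 suggests that the welfare slack should be distributed over all items at once. Our algorithm finds the fairest fractional allocation that meets the target and then rounds it. For $x\in[0,1]^{N\times O}$, write $x_i(A)=\sum_{o\in A}x_{io}$ and define $\nu(x)$ by (1). This is a maximum of polynomially many linear functions, so it can be minimized by linear programming.

> **Algorithm 1: Constrained Rounding**
>
> **Input:** an instance and an attainable linear target $(\lambda,\theta)$.
>
> **Output:** a feasible allocation that meets the target.
>
> 1. Find $x\in[0,1]^{N\times O}$ that minimizes $\nu(x)$ subject to the capacities and $\lambda\cdot x\ge\theta$.
> 2. For each agent, order the items by decreasing utility, breaking ties arbitrarily.
> 3. Round $x$ with respect to these $n$ orders by Lemma 3, and return the result.

The randomized version uses two known results. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^f$.

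- *Gaussian correlation* (Royen 2014). For symmetric closed convex sets $K$ and $K'$, we have $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.
- *Partial coloring* (Reis and Rothvoss 2023; Theorem 6 of the arXiv version, with constants fixed and the cube rescaled). There are a constant $C$ and a randomized polynomial-time algorithm with the following guarantee. Let $K\subseteq\mathbb R^f$ be symmetric and convex with $\gamma(K)\ge e^{-f/25}$, let $H$ be a subspace of dimension at least $f/5$, and let $y\in[0,1]^f$. The algorithm finds $z\in CK\cap H$ such that $y+z\in[0,1]^f$ has at least $f/10$ integral coordinates.

**Lemma 3.** *Let $x\in[0,1]^{N\times O}$ be rational and satisfy the capacities, and let $n$ orders of $O$ be given. In expected polynomial time we can find a feasible allocation $p$ with $\lambda\cdot p\ge\lambda\cdot x$ such that*
$$|p_j(A)-x_j(A)|=O(\sqrt n\log m)$$
*for every agent $j$ and every prefix $A$ of every order. The bound $O(n\log m)$ can be achieved in deterministic polynomial time.*

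*Proof.* View $x$ as values on the edges of a bipartite graph of agents and items. Add one new agent and one new item, and put the new item last in every order. Join each old vertex to the new vertex on the other side by an edge that rounds its sum up to an integer. The sums at the two new vertices now have the same fractional part, so an edge between them makes both integral. All new edges have coefficient 0 in $\lambda$.

We will preserve all vertex sums, never change an integral edge, and never decrease $\lambda\cdot x$. In the end, the sum over the original edges at each old vertex is the floor or the ceiling of its initial value. The capacities are therefore respected.

*Threads.* In the graph of fractional edges, no vertex has degree one. Call a vertex of degree at least three a *junction*. A *thread* is a path, possibly closed, whose ends are junctions and whose inner vertices have degree two. Let $f$ be the number of threads. The degrees of the junctions sum to $2f$, so there are at most $2f/3$ junctions.

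The values along a thread $r$ alternate between some $y_r\in(0,1)$ and $1-y_r$. Replacing $y$ by $y+z$ changes each edge of $r$ by $\pm z_r$ and preserves the sums at inner vertices.

*One round.* Suppose that $f\ge20$. For each agent who is a junction, and each of the $n$ orders, sort her fractional edges in that order. Cut them into *groups* of $24n$ consecutive edges, of which the last may be shorter. The groups have total length at most $2nf$, so at most $f/12$ of them are full.

Let $H$ be the space of vectors $z$ that preserve the sum at every junction, the sum of every full group, and $\lambda\cdot x$. Then
$$\dim H\ge f-\tfrac{2f}{3}-\tfrac f{12}-1\ge\tfrac f5 .$$
For a junction $j$ and a prefix $A$, a vector $z\in H$ changes $x_j(A)$ only through an initial segment of one group.

In the deterministic version, take a vertex $z$ of the polytope $\{z\in H:y+z\in[0,1]^f\}$. At least $f/5$ threads become integral, and $x_j(A)$ changes by at most $24n$.

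For the randomized version, consider a group $g$ of length $l\le24n$. Let $K_g$ be the symmetric convex set of vectors $z$ that change each of its initial segments by at most $20\lceil\sqrt n\rceil$. A thread contributes at most two edges to $g$. For Gaussian $z$, separating first from second occurrences splits the changes into two sequences, each consisting of independent standard Gaussians. Applying Kolmogorov's maximal inequality to both gives
$$\gamma(K_g)\ge1-\frac{l}{100n}\ge e^{-l/(50n)} .$$
By Gaussian correlation, $K=\bigcap_gK_g$ has measure at least $e^{-f/25}$. Partial coloring now makes at least $f/10$ threads integral and changes $x_j(A)$ by $O(\sqrt n)$. We check its outcome and repeat it if it fails.

We may then replace $z$ by a vertex of the polytope defined by the same requirements and the same integral coordinates. In both versions, the common denominator thus gains only polynomially many bits per round.

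*Finishing.* Each new thread is a union of surviving old threads. So $f$ shrinks by a constant factor in each round, and $f<20$ after $O(\log(nm))$ rounds. We then repeatedly take a cycle of fractional edges. We raise and lower its edges alternately, in a direction that does not decrease $\lambda\cdot x$, until one becomes integral.

Once an agent is no longer a junction, or once $f<20$, she has fewer than 40 fractional edges. All later steps together change $x_j(A)$ by less than 40.

This proves the bounds with $\log(nm)$ in place of $\log m$. If $m>\sqrt n$, the two have the same order. Otherwise the error is trivially at most $m\le\sqrt n$. ∎

**Theorem 2.** *For additive utilities of any signs, any capacities and any attainable linear target, Algorithm 1 runs in expected polynomial time and returns a feasible allocation that meets the target and satisfies*
$$\nu(p)\le\nu^*+O(\sqrt n\log m).$$
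*Its deterministic version runs in polynomial time and satisfies $\nu(p)\le\nu^*+O(n\log m)$.*

*Proof.* Every feasible allocation that meets the target is a candidate in step 1, so $\nu(x)\le\nu^*$. By Lemma 3, the output is feasible and meets the target.

Let $\Delta$ be the error bound of that lemma. Upper sets are prefixes, so their counts change by at most $\Delta$. Lower sets are complements of prefixes, so their counts change by at most $2\Delta$. Now (1) gives $\nu(p)\le\nu(x)+6\Delta$. ∎

**Remark 1.** Necessary envy is computable in polynomial time. A designer can therefore run both Algorithm 1 and W-CRR and keep the outcome with the smaller necessary envy. This retains NEF1 whenever W-CRR achieves it.

Combining the two theorems gives the best possible error over a whole range of welfare requirements.

**Corollary 1.** *Fix a sufficiently large $n$ and any $\alpha\in[n^{-1/5},1]$. Consider plain instances with an attainable utilitarian threshold $\theta$, and let $\nu^*$ refer to $\theta$. An allocation with welfare at least $\alpha\theta$ and necessary envy at most $\nu^*+O(\log m)$ can be found in polynomial time. Unless P = NP, the term $O(\log m)$ cannot be replaced by $o(\log m)$.*

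*Proof.* The first claim follows from Theorem 2. For large $m$, an algorithm with error $o(\log m)$ would return an allocation with $\nu\le c_n\log m$ in case (i) of Theorem 1. It cannot do so in case (ii). ∎

## 6 Conclusions

Constrained Rounding meets every attainable linear welfare target. For a fixed number of agents, its necessary envy is within $O(\log m)$ items of the least that the target permits. Unless P = NP, this order is optimal from eight agents on. For a sufficiently large fixed number of agents, it remains optimal after a utilitarian threshold is lowered by a factor of $n^{1/5}$.

Two quantities are left undetermined. The first is the best dependence of the additive error on $n$. The second is the smallest factor by which the threshold must be lowered before an efficient algorithm can make the error independent of $m$. For plain instances and large fixed $n$, this factor lies between $n^{1/5}$ and $n$ unless P = NP.
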